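\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\D}{\mathbf D}
\newcommand{\F}{\mathbf F}
\newcommand{\GG}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\PP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\X}{\mathbf X}
\newcommand{\e}{\mathbf e}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\zero}{\mathbf 0}
\newcommand{\cC}{\mathcal C}
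\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The Gershgorin gap for complementarity eigenvalues]
{Approximating the Gershgorin gap of the smallest complementarity eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\noindent{\bf Abstract.}
Consider real symmetric matrices $\A,\B$ of order $n$, where $\B$ is positive definite and strictly diagonally dominant. We construct nested intervals $L_2\supseteq\dots\supseteq L_n$ containing the complementarity eigenvalues of $(\A,\B)$. The interval $L_m$ is certified by inequalities in $m$ variables each. If $m=n^\gamma$ exceeds a constant multiple of $\log^4n$, we prove that $L_m$ closes a fraction of order at least $\gamma/\log(2/\gamma)$ of the gap between the Gershgorin-type lower bound and the smallest complementarity eigenvalue, for every $\A$. The implied constant depends only on the dominance ratio of $\B$, and it is absolute if the certificate may also contain a positive semidefinite term. In the worst case $L_m$ closes only a fraction $O(\gamma)$. For bounded dominance ratio, the gap can be approximated within a factor $O(\varepsilon^{-1}\log(2/\varepsilon))$ in time $\exp(n^\varepsilon)$ times a polynomial in the input size, for fixed $\varepsilon\in(0,1]$ and large $n$. Under the Unique Games Conjecture, every constant factor is NP-hard.

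\noindent{\bf Keywords.} Complementarity problems; Gershgorin-type localization sets; copositivity; Sherali--Adams hierarchy.

\noindent{\bf 2020 Mathematics Subject Classification.} 90C33, 15A18, 68W25.
\par}

\section{Introduction}

Let $\A$ and $\B$ be real symmetric matrices of order $n$, with $\B$ positive definite. A real number $\lambda$ is a \emph{complementarity eigenvalue} of $(\A,\B)$ if some $\x\ne\zero$ satisfies
\begin{equation}\label{eq:EiCP}
\x\ge\zero,\qquad(\A-\lambda\B)\x\ge\zero,\qquad\x^\top(\A-\lambda\B)\x=0.
\end{equation}
This eigenvalue complementarity problem (EiCP) goes back to Seeger \cite{Seeger} and to Queiroz, J\'udice and Humes \cite{QJH}. We write $\Pi$ for the set of complementarity eigenvalues, and $\lambda_-$ and $\lambda_+$ for the minimum and the maximum of $\rho(\x):=\x^\top\A\x/\x^\top\B\x$ over nonzero $\x\ge\zero$. Then $\Pi\subseteq[\lambda_-,\lambda_+]$. By the first-order optimality conditions, $\lambda_-=\min\Pi$, while $\lambda_+$ is the largest complementarity eigenvalue among all pairs of principal submatrices $(\A_{SS},\B_{SS})$. The sign of $\lambda_-$ decides whether $\A$ is copositive, so computing it is NP-hard \cite{MK}.

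He, Liu and Shen \cite{HLS} obtained Gershgorin-type localization sets for $\B=\I$. Sasaki, Demassey and Sessa \cite{SDS} treated every strictly diagonally dominant $\B$, with a one-row set $K_1$ and, for copositive $\A$, a two-row set $K_2$. They showed that these sets are not comparable with the interval $\Gamma$ spanned by the generalized eigenvalues. They also showed that the natural three-row formula is false, and asked for a hierarchy indexed by the size of the submatrices involved. Since $n$ rows determine everything, the quantitative form of this question is how much accuracy can be guaranteed by working with $m\ll n$ rows at a time.

In this paper, we answer this question for the extreme bounds, under the same assumptions on $\B$. The endpoints of $\conv(K_1)=[g_-,g_+]$ can be certified by writing a quadratic form as a sum of nonnegative functions of two variables. Allowing $m$ variables gives intervals $L_m=[\ell_m,h_m]$ that decrease to $L_n=[\lambda_-,\lambda_+]$. We call $\lambda_--g_-$ the \emph{Gershgorin gap}. Our main theorem states that, for $C_0\log^4n\le m\le n$,
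\begin{equation}\label{eq:intro}
\ell_m-g_-\ \ge\ \frac{c_0}{\kappa}\,\frac{\gamma}{\log(2/\gamma)}\,(\lambda_--g_-),
\qquad \gamma=\frac{\log m}{\log n},
\end{equation}
and likewise at the right endpoint. Here $c_0,C_0$ are absolute constants, and $\kappa$ is the dominance ratio of $\B$ defined in \eqref{eq:kappa}, which equals $1$ for diagonal $\B$. Nothing is assumed about the sparsity of $\A$, or about the signs and sizes of its entries. We complement \eqref{eq:intro} in three ways.
\begin{enumerate}[(i)]
\item The rate of $L_m$ is optimal up to the factor $\log(2/\gamma)$, already for $\B=\I$.
\item Adding a positive semidefinite term to the certificate gives intervals inside $L_m\cap\Gamma$, for which \eqref{eq:intro} holds with $6$ in place of $\kappa$.
\item For bounded $\kappa$, the Gershgorin gap has constant-factor approximations in subexponential time. Under the Unique Games Conjecture, a proof of which is announced in \cite{UG}, every constant factor is NP-hard.
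\end{enumerate}

Our certificates are dual to the Sherali--Adams hierarchy \cite{SA}, and they are a copositive analogue of factor-width decompositions \cite{BCPT}. Dimension-free guarantees are known for quadratic forms on the simplex \cite{BdK}, but passing to the Euclidean normalization can multiply their error by $n$. The closest earlier results concern graphs. Raghavendra, Steurer and Tetali \cite{RST} approximate the spectral profile of a Laplacian within a logarithmic factor. Arora, Barak and Steurer \cite{ABS} give subexponential algorithms for small-set expansion and unique games. Hopkins, Schramm and Trevisan \cite{HST} obtain nontrivial approximations for Max-Cut and unique games from $n^\gamma$ Sherali--Adams levels. We know of no earlier guarantee like \eqref{eq:intro} for an arbitrary quadratic form on the orthant.

The proof uses the conditioning method of Barak, Raghavendra and Steurer \cite{BRS}, the propagation of correlations along random walks from \cite{OS,HST}, and a theorem of Schild, Rao and Srivastava on electrical flows \cite{SRS}. Two steps are specific to our problem. The graph decompositions of \cite{ABS,HST} delete edges, which is too costly when the gap is small. We replace them with a reweighting of the rows, given by an entropy minimization of the kind studied by Rothaus \cite{Rothaus}. Moreover, the positive entries of $\A$ may be arbitrarily large, so we need a rounding that never increases an expected product of two coordinates.

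After some preliminaries, Section~\ref{sec:hier} defines the intervals and compares them with $K_1$ and $K_2$. Section~\ref{sec:rate} proves \eqref{eq:intro}. Sections~\ref{sec:sharp}, \ref{sec:gamma} and~\ref{sec:comp} prove (i), (ii) and (iii), respectively. The last two sections discuss the scope of the results and conclude.

\section*{Notation and Preliminaries}

Throughout, $n\ge3$, $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and logarithms are natural. We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $\langle\Q,\X\rangle=\tr(\Q\X)$ for their inner product, and $\e_i$ for the standard basis vectors. For $\Q\in\mathbb S^n$, we follow \cite{SDS} and set
\[
r_i^\pm(\Q):=\sum_{j\ne i}(\pm q_{ij})_+,\qquad q_i^\pm:=q_{ii}\pm r_i^\pm(\Q).
\]
We always assume that $\A,\B\in\mathbb S^n$ and that $\B$ is positive definite (PD) and strictly diagonally dominant (SDD). Thus $b_i^->r_i^+(\B)\ge0$. The \emph{dominance ratio} of $\B$ is
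\begin{equation}\label{eq:kappa}
\kappa:=\max_{i\in[n]}\,b_i^+/b_i^-.
\end{equation}
It is less than $2$ if $\B$ has nonnegative entries. The one-row bounds of \cite{SDS} are
\[
g_-:=\min_{i}\min\Bigl\{\frac{a_i^-}{b_i^-},\frac{a_i^-}{b_i^+}\Bigr\},\qquad
g_+:=\max_{i}\max\Bigl\{\frac{a_i^+}{b_i^-},\frac{a_i^+}{b_i^+}\Bigr\}.
\]
A matrix $\Q$ is \emph{copositive} if $\x^\top\Q\x\ge0$ for all $\x\ge\zero$. For copositive $\A$ and $i\ne j$, the polynomials
\begin{align*}
P^{\rm low}_{ij}(t)&=(tb_{ii}-a_{ii})(tb_{jj}-a_{jj})-(r_i^-(\A)+tr_i^+(\B))(r_j^-(\A)+tr_j^+(\B)),\\
P^{\rm up}_{ij}(t)&=(tb_{ii}-a_{ii})(tb_{jj}-a_{jj})-(r_i^+(\A)+tr_i^-(\B))(r_j^+(\A)+tr_j^-(\B))
\end{align*}
are strictly convex and are nonpositive at $a_{ii}/b_{ii}$. The set $K_2$ consists of the nonnegative numbers that lie, for some $i\ne j$, between the smallest root of $P_{ij}^{\rm low}$ and the largest root of $P_{ij}^{\rm up}$.

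\begin{definition}[Row dominance]
A matrix $\Q\in\mathbb S^n$ is \emph{row dominant} if $q_i^-\ge0$ for all $i$.
\end{definition}

This condition does not restrict the positive off-diagonal entries. A row dominant matrix satisfies
\begin{equation}\label{eq:split}
\x^\top\Q\x=\sum_{i<j}w_{ij}(x_i-x_j)^2+\sum_{i,j}c_{ij}x_ix_j,
\end{equation}
with the nonnegative coefficients $w_{ij}=(-q_{ij})_+$ and $c_{ij}=(q_{ij})_+$ for $i\ne j$, and $c_{ii}=q_i^-$.

\begin{property}\label{pro:dom}
Let $\D_B=\diag(b_i^-)$. The matrices $\A-g_-\B$, $g_+\B-\A$, $\B-\D_B$ and $\kappa\D_B-\B$ are row dominant.
\end{property}

\begin{proof}
The numbers $q_i^-$ and $q_i^+$ are the extreme values of $(\Q\x)_i$ over $\x\in[0,1]^n$ with $x_i=1$. For such $\x$ we have $(\B\x)_i\in[b_i^-,b_i^+]$, and hence
$g_-(\B\x)_i\le a_i^-\le(\A\x)_i\le a_i^+\le g_+(\B\x)_i$. All four claims follow.
\end{proof}

\section{A hierarchy of localization intervals}\label{sec:hier}

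Each term in \eqref{eq:split} is nonnegative on the orthant and involves at most two variables. We now allow terms in $m$ variables.

\begin{definition}[$m$-row certificates]\label{def:cone}
For $2\le m\le n$, let $\cC_m$ be the convex cone of matrices $\Q\in\mathbb S^n$ for which there are functions $f_S:\R_+^S\to\R_+$ such that
\begin{equation}\label{eq:cert}
\x^\top\Q\x=\sum_{S\subseteq[n],\ |S|=m}f_S(\x_S)\qquad\text{for all }\x\ge\zero.
\end{equation}
Set $\ell_m:=\sup\{\lambda:\A-\lambda\B\in\cC_m\}$, $h_m:=\inf\{\lambda:\lambda\B-\A\in\cC_m\}$ and $L_m:=[\ell_m,h_m]$.
\end{definition}

The functions $f_S$ need not be quadratic.

\begin{theorem}[$m$-row localization]\label{thm:hier}
Let $\A,\B\in\mathbb S^n$ with $\B$ PD and SDD. Then
\[
\Pi\subseteq[\lambda_-,\lambda_+]=L_n\subseteq L_{n-1}\subseteq\dots\subseteq L_2\subseteq\conv(K_1).
\]
If $\A$ is copositive, then also $L_2\cap\R_+\subseteq\conv(K_2)$.
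\end{theorem}

\begin{proof}
The cones $\cC_m$ increase with $m$, and $\cC_n$ is the copositive cone. By \eqref{eq:split}, $\cC_2$ contains the row dominant matrices. Together with Property~\ref{pro:dom}, this gives the chain of inclusions.

Let $\A$ be copositive. Put $\Q=\A-\lambda\B$ if $0\le\lambda<\min K_2$, and $\Q=\lambda\B-\A$ if $\lambda>\max K_2$. It suffices to show that $\Q\in\cC_2$. The stated properties of $P_{ij}^{\rm low}$ and $P_{ij}^{\rm up}$ give $q_{ii}>0$ and $q_{ii}q_{jj}>r_i^-(\Q)r_j^-(\Q)$ for all $i\ne j$. If $\Q$ is not row dominant, choose $p$ with $t:=r_p^-(\Q)/q_{pp}>1$. Then $q_{jj}>t\,r_j^-(\Q)$ for $j\ne p$, so multiplying row and column $p$ by $t$ makes $\Q$ row dominant. Finally, $\cC_2$ is invariant under positive scalings of the variables.
\end{proof}

We shall study $\cC_m$ through its dual description.

\begin{definition}[Local distributions]
Let $\Omega\subset\R_+$ be finite. An \emph{$m$-local distribution} with values in $\Omega$ is a family of probability distributions $\mu_S$ on $\Omega^S$, for $S\subseteq[n]$ with $|S|\le m$, such that $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$. We write $\pE$ for the expectation of a function of at most $m$ coordinates, and $\pE[\x^\top\Q\x]:=\sum_{i,j}q_{ij}\pE[x_ix_j]$.
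\end{definition}

\begin{lemma}\label{lem:dual}
A matrix $\Q$ belongs to $\cC_m$ if and only if $\pE[\x^\top\Q\x]\ge0$ for every $m$-local distribution. In particular, $\cC_m$ is closed.
\end{lemma}

\begin{proof}
Fix a finite $\Omega$, which we may assume contains $0$. Let $\mathcal V$ be the span of the functions on $\Omega^n$ that depend on at most $m$ coordinates. The indicators of the events $\{\x_S=\xi\}$, with $|S|\le m$ and $\xi\in(\Omega\setminus\{0\})^S$, form a basis of $\mathcal V$. A function of $\x_S$ involves only the basis elements indexed by subsets of $S$. Hence $\pE$ extends to a linear functional on $\mathcal V$, and applying it to \eqref{eq:cert} proves necessity.

Conversely, a linear functional on $\mathcal V$ that is nonnegative on the indicators of all events $\{\x_S=\xi\}$, with $|S|=m$ and $\xi\in\Omega^S$, is a nonnegative multiple of some $\pE$. By Farkas' lemma, the condition therefore gives a representation \eqref{eq:cert} on $\Omega^n$. Evaluating it at $\xi$ extended by zeros shows that $f_S(\xi)\in[0,\xi^\top\Q_{SS}\xi]$. In the product of these compact intervals, over all $S$ and all $\xi\in\R_+^S$, any finitely many of the equations \eqref{eq:cert} can thus be satisfied. By Tychonoff's theorem, they can all be satisfied.
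\end{proof}

\section{Accuracy of the lower and upper bounds}\label{sec:rate}

\begin{theorem}[Rate of the hierarchy]\label{thm:rate}
There are absolute constants $c_0,C_0>0$ with the following property. Let $C_0\log^4n\le m\le n$, and set
\[
\gamma:=\frac{\log m}{\log n},\qquad\theta:=\frac{c_0\,\gamma}{\log(2/\gamma)}.
\]
\begin{enumerate}[(a)]
\item If $\Q\in\mathbb S^n$ is row dominant, $\D$ is diagonal and nonnegative, and $\Q-\D$ is copositive, then $\Q-\theta\D\in\cC_m$.
\item For all $\A,\B\in\mathbb S^n$ with $\B$ PD and SDD,
\[
\ell_m\ge g_-+\frac\theta\kappa(\lambda_--g_-),\qquad h_m\le g_+-\frac\theta\kappa(g_+-\lambda_+).
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:dual}, the task is to turn a local distribution with a small Rayleigh quotient into a nonnegative vector with a small Rayleigh quotient. We shall reweight the rows so that, after conditioning on a few coordinates, the others have small variance on average. Each coordinate is then replaced by a single number. We use two published results.

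\smallskip
\noindent\textbf{Hypercontractivity} \cite[Theorem 3.5]{DSC}. Let $\pi$ be a positive probability vector on a finite set $V$, and let $\omega_{ij}=\omega_{ji}\ge0$. The operator $(\Delta f)_i=\pi_i^{-1}\sum_j\omega_{ij}(f_i-f_j)$ is self-adjoint and positive semidefinite on $L^2(\pi)$. Suppose that $\tau>0$ and that, for all nonzero $f\in\R^V$,
\begin{equation}\label{eq:LSI}
\tau\Ent_\pi(f^2)\le\sum_{i<j}\omega_{ij}(f_i-f_j)^2,\quad\text{where }
\Ent_\pi(f^2):=\sum_i\pi_if_i^2\log\frac{f_i^2}{\sum_j\pi_jf_j^2}.
\end{equation}
Then $\|e^{-t\Delta}f\|_{L^p(\pi)}\le\|f\|_{L^2(\pi)}$ whenever $2\le p\le1+e^{4\tau t}$.

\smallskip
\noindent\textbf{Localization of electrical flows} \cite[Theorem 1.5]{SRS}. Consider a connected weighted graph with at most $n+1$ vertices. To an edge $e=\{i,j\}$ of weight $\omega_e$ attach the vector $\vv_e=\sqrt{\omega_e}(\e_i-\e_j)$, with the coordinate of one fixed vertex deleted. Let $\GG=\sum_e\vv_e\vv_e^\top$ and $M_{ef}=\vv_e^\top\GG^{-1}\vv_f$. Then the matrix $(|M_{ef}|)$ has spectral norm at most $C_1\log^2n$, where $C_1$ is absolute.

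\smallskip
We now fix the parameters
\[
k:=\lfloor m/3\rfloor,\qquad T:=C_2\gamma^{-1}\log(2/\gamma),\qquad N:=n^{512(\log T)/T}.
\]
Since $\log T\le\log C_2+2\log(2/\gamma)$, a large absolute constant $C_2$ ensures that $T\ge128$ and $N\le m^{1/4}$. We take $c_0=1/(64C_2)$, so that $\theta=1/(64T)$. Moreover, $T\le C_2\log^2n\le C_2\sqrt{m/C_0}$. A large $C_0$ therefore ensures that
\begin{equation}\label{eq:param}
k-1\ge C_1^2\log^4n,\qquad k-1\ge TN/2,\qquad k>512N^3.
\end{equation}

The first lemma provides the reweighting.

\begin{lemma}\label{lem:entropy}
Let $U$ be a finite nonempty set, $\tau>0$, $d_i>0$ and $w_{ij}=w_{ji}\ge0$. Let $\F$ be a symmetric matrix indexed by $U$ with $F_{ij}\ge-w_{ij}$ for $i\ne j$. Let $\phi$ minimize
\[
\phi^\top\F\phi-\tau\sum_i\pi_i\log\pi_i,\qquad\text{where }\pi_i:=d_i\phi_i^2,
\]
subject to $\phi\ge\zero$ and $\sum_i\pi_i=1$. Then \eqref{eq:LSI} holds on $V=\supp\phi$ with $\omega_{ij}=w_{ij}\phi_i\phi_j$.
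\end{lemma}

\begin{proof}
Let $\nu$ be the minimum. Replacing $f$ by $|f|$, we may assume $f\ge0$ in \eqref{eq:LSI}. Write $f\phi$ for the entrywise product. Normalizing this vector and using minimality gives
\begin{equation}\label{eq:var}
(f\phi)^\top\F(f\phi)-\sum_{i\in V}\pi_i(\nu+\tau\log\pi_i)f_i^2-\tau\Ent_\pi(f^2)\ge0,
\end{equation}
with equality at $f\equiv1$. The gradient of the left-hand side vanishes there, and so does that of $\Ent_\pi(f^2)$. Hence $\phi_i(\F\phi)_i=\pi_i(\nu+\tau\log\pi_i)$ for $i\in V$. The first two terms of \eqref{eq:var} therefore add up to
\[
(f\phi)^\top\F(f\phi)-\sum_i\phi_i(\F\phi)_if_i^2
=-\sum_{i<j}F_{ij}\phi_i\phi_j(f_i-f_j)^2\le\sum_{i<j}\omega_{ij}(f_i-f_j)^2.\qedhere
\]
\end{proof}

The covariance matrix of a local distribution need not be positive semidefinite. The following sampling inequality, in the spirit of \cite{OS}, limits the defect.

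\begin{lemma}\label{lem:sample}
Let $\Sigma$ be a symmetric matrix whose principal submatrices of order at most $2k$ are positive semidefinite. Let $\vv=\sum_a\vv_a$ be a finite sum of vectors with at most two nonzero entries each, and put $|\vv_a|_\Sigma=(\vv_a^\top\Sigma\vv_a)^{1/2}$. Then
\[
\vv^\top\Sigma\vv\ge-\frac1{k-1}\Bigl(\sum_a|\vv_a|_\Sigma\Bigr)^2.
\]
\end{lemma}

\begin{proof}
Draw $a_1,\dots,a_k$ independently from a positive probability vector $p$. The vector $\mathbf s=\sum_l\vv_{a_l}/p_{a_l}$ has at most $2k$ nonzero entries, so
\[
0\le\E[\mathbf s^\top\Sigma\mathbf s]=k\sum_a|\vv_a|_\Sigma^2/p_a+k(k-1)\,\vv^\top\Sigma\vv.
\]
Take $p_a$ proportional to $|\vv_a|_\Sigma+\varepsilon$ and let $\varepsilon\downarrow0$.
\end{proof}

The next lemma shows that, after reweighting, a covariance matrix with small energy and small typical entries also has a small diagonal.

\begin{lemma}\label{lem:global}
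Let $\eta>0$ and $|V|\le n$, and suppose that \eqref{eq:LSI} holds with $\tau=T\eta/\log n$. Let $\Sigma$ be indexed by $V$ and as in Lemma~\ref{lem:sample}, with $\Sigma_{ii}\le1$. If
\[
\sum_{i<j}\omega_{ij}(\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij})\le2\eta
\qquad\text{and}\qquad
\sum_{i,j}\pi_i\pi_j\Sigma_{ij}^2\le\frac1k,
\]
then $\sum_i\pi_i\Sigma_{ii}<1/16$.
\end{lemma}

\begin{proof}
Put $\varepsilon=1/(T\eta)$ and $\PP=(\I+\varepsilon\Delta)^{-1}=\int_0^\infty e^{-t}e^{-t\varepsilon\Delta}\,dt$. This matrix is stochastic and satisfies $\pi_iP_{ij}=\pi_jP_{ji}$. Define
\[
\Psi(s):=\sum_{i,j}\pi_i(\PP^s)_{ij}\Sigma_{ij},
\]
and let $J$ be the power of two with $\log n\log T\le J<2\log n\log T$. Suppose that $\Psi(0)\ge1/16$. We derive incompatible bounds on $\Psi(J)$.

\smallskip
\noindent\textbf{Step 1: an upper bound.}
Let $t=(\log T)/(4\tau)$ and $p=T+1$. Hypercontractivity gives $|(e^{-t\Delta}f)_i|\le\pi_i^{-1/p}\|f\|_{L^2(\pi)}$. By duality, $\sum_j(e^{-t\Delta})_{ij}^2/\pi_j\le\pi_i^{-2/p}$. Multiplying by $\pi_i$, summing, and using concavity, we get
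\[
\tr e^{-2t\Delta}\le\sum_i\pi_i^{1-2/p}\le n^{2/p}\le N.
\]
For $y\ge0$ we have $(1+y)^{-2}\le\max\{e^{-y},e^{-1}\}$. Since $J\varepsilon\ge2t$ and $J\ge\log n$, it follows that $\tr\PP^{2J}\le\tr e^{-J\varepsilon\Delta}+ne^{-J}\le2N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:upper}
\Psi(J)^2\le\Bigl(\sum_{i,j}\frac{\pi_i}{\pi_j}(\PP^J)_{ij}^2\Bigr)\Bigl(\sum_{i,j}\pi_i\pi_j\Sigma_{ij}^2\Bigr)
\le\frac{\tr\PP^{2J}}k\le\frac{2N}k.
\end{equation}

\smallskip
\noindent\textbf{Step 2: one step of the walk.}
Consider the graph on $V$ whose edge set $E_1$ carries the positive weights $\varepsilon\omega_{ij}$. Join each $i\in V$ to one new vertex by an edge of weight $\pi_i$. Define $\vv_e$, $\GG$ and $M_{ef}$ as above, deleting the coordinate of the new vertex. Then $\GG=\GG_0+\GG_1$, where $\GG_0=\diag(\pi)$ and $\GG_1=\sum_{f\in E_1}\vv_f\vv_f^\top$, and $\PP=\GG^{-1}\GG_0$. Hence
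\[
\GG_0-\GG_0\PP=\GG_1-\GG_1\GG^{-1}\GG_1=\GG_1-\sum_e\mathbf p_e\mathbf p_e^\top,
\qquad\mathbf p_e:=\GG_1\GG^{-1}\vv_e=\sum_{f\in E_1}M_{ef}\vv_f,
\]
where $e$ runs over all edges. By hypothesis, $\langle\GG_1,\Sigma\rangle=\sum_{f\in E_1}|\vv_f|_\Sigma^2\le2/T$. Lemma~\ref{lem:sample}, the bound on $(|M_{ef}|)$ and \eqref{eq:param} now give
\begin{equation}\label{eq:one}
\Psi(0)-\Psi(1)\le\langle\GG_1,\Sigma\rangle+\frac1{k-1}\sum_e\Bigl(\sum_{f\in E_1}|M_{ef}|\,|\vv_f|_\Sigma\Bigr)^2
\le2\langle\GG_1,\Sigma\rangle\le\frac4T.
\end{equation}

\smallskip
\noindent\textbf{Step 3: doubling the length of the walk.}
Let $\beta\in[0,1]$ and $i\in V$. Apply Lemma~\ref{lem:sample} to $\sum_j(\PP^s)_{ij}(\e_j-\beta\e_i)$, noting that $|\e_j-\beta\e_i|_\Sigma\le2$. Averaging over $i$ with weights $\pi_i$ yields
\begin{equation}\label{eq:double}
\Psi(2s)-2\beta\Psi(s)+\beta^2\Psi(0)\ge-\frac4{k-1}.
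\end{equation}
Put $\alpha=128/T$ and $\beta_s=e^{-(2s-1)\alpha}$. For $s\le J$ we have $\beta_s\ge e^{-2J\alpha}\ge1/N$. We claim that $\Psi(s)\ge\beta_s\Psi(0)$ for $s=1,2,4,\dots,J$. For $s=1$, \eqref{eq:one} gives $\Psi(1)/\Psi(0)\ge1-64/T\ge e^{-\alpha}$. If the claim holds for $s\le J/2$, then \eqref{eq:double} with $\beta=\beta_s$ and \eqref{eq:param} give
\[
\frac{\Psi(2s)}{\Psi(0)}\ge\beta_s^2-\frac{64}{k-1}\ge e^\alpha\beta_{2s}-\frac\alpha N\ge\beta_{2s}.
\]
Thus $\Psi(J)\ge1/(16N)$. With \eqref{eq:upper}, this implies $k\le512N^3$, contrary to \eqref{eq:param}.
\end{proof}

It remains to replace random coordinates by numbers. For a nonnegative random variable $X$ with mean $t$ and standard deviation $\sigma$, define
\[
\Phi(X):=\begin{cases}t-\sigma^2/t&\text{if }\sigma<t,\\0&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:Phi}
The map $\Phi$ is positively homogeneous. For jointly distributed nonnegative random variables $X,X'$ with finite variances, and with $\sigma$ the standard deviation of $X$,
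\[
\Phi(X)\Phi(X')\le\E[XX'],\quad
(\Phi(X)-\Phi(X'))^2\le8\,\E(X-X')^2,\quad
(\E X^2)^{1/2}\le\Phi(X)+2\sigma.
\]
\end{lemma}

\begin{proof}
Homogeneity is clear. Let $t',\sigma'$ be the mean and standard deviation of $X'$. The first inequality is trivial unless $\sigma<t$ and $\sigma'<t'$. In that case, with $a=\sigma/t$ and $a'=\sigma'/t'$,
\[
\Phi(X)\Phi(X')=tt'(1-a^2)(1-a'^2)\le tt'(1-aa')^2\le tt'-\sigma\sigma'\le\E[XX'].
\]
As a function of $(t,\sigma)\in\R_+^2$, $\Phi$ is continuous, and where it is positive its gradient $(1+a^2,-2a)$ has squared norm at most $8$. Since $(t-t')^2+(\sigma-\sigma')^2\le\E(X-X')^2$, the second inequality follows. The third follows from $(\E X^2)^{1/2}\le t+\sigma$ and $\Phi(X)\ge t-\sigma$.
\end{proof}

Given an $m$-local distribution, a set $R$ with $|R|\le k$, and a value $\xi$ of $\x_R$ of positive probability, let $\y=\y(R,\xi)$ be the vector with entries $y_i=\Phi(x_i\mid\x_R=\xi)$. Here $\Phi$ is applied to the conditional law of $x_i$. For a row dominant $\Q$ written as in \eqref{eq:split}, and for $\supp\uu\subseteq\supp\y$, put
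\[
Z_\y(\uu):=\sum_{i<j}w_{ij}(u_i-u_j)^2+\sum_{i\in\supp\y}\frac{u_i^2}{y_i}\sum_jc_{ij}y_j.
\]
The inequality $2u_iu_j\le u_i^2y_j/y_i+u_j^2y_i/y_j$ shows that $\uu^\top\Q\uu\le Z_\y(\uu)$.

\begin{proposition}[Rounding]\label{prop:round}
Let $m,\theta$ be as in Theorem~\ref{thm:rate}, let $\Q$ be row dominant, and let $\D=\diag(d_i)$ with $d_i>0$. Suppose that an $m$-local distribution satisfies $\pE[\x^\top\D\x]>0$ and $\pE[\x^\top\Q\x]\le\eta\,\pE[\x^\top\D\x]$. Then there are $\y=\y(R,\xi)$ and a nonzero $\uu\ge\zero$ with $\supp\uu\subseteq\supp\y$ such that
\[
\uu^\top\Q\uu\le Z_\y(\uu)\le\frac\eta\theta\,\uu^\top\D\uu.
\]
\end{proposition}

\begin{proof}
There are finitely many pairs $(R,\xi)$, so the case $\eta=0$ follows by compactness from the case $\eta>0$, which we now assume. Rescaling $\Omega$ does not change the forms $Z_\y$, so we also assume $\pE[\x^\top\D\x]=1$.

\smallskip
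\noindent\textbf{Step 1: reweighting.}
Let $s_i=(\pE x_i^2)^{1/2}$ and $U=\{i:s_i>0\}$. Put $z_i=x_i/s_i$ for $i\in U$, and $z_i=1$ otherwise. Then $x_i=s_iz_i$ almost surely and $\pE z_i^2=1$. With $\delta_{ij}=\pE(z_i-z_j)^2$, every $\phi\in\R^n$ satisfies
\begin{equation}\label{eq:prod}
\pE(\phi_iz_i-\phi_jz_j)^2=(\phi_i-\phi_j)^2+\phi_i\phi_j\delta_{ij}.
\end{equation}
On vectors $\phi$ supported in $U$, consider the quadratic form
\[
\phi^\top\F\phi:=\sum_{i<j}w_{ij}\bigl[(\phi_i-\phi_j)^2+T\phi_i\phi_j\delta_{ij}\bigr]
+\sum_{i\in U}\frac{\phi_i^2}{s_i^2}\sum_jc_{ij}\pE[x_ix_j].
\]
Apply Lemma~\ref{lem:entropy} with $\tau=T\eta/\log n$, and let $\phi,\pi,V,\omega$ be as in that lemma. The vector $(s_i)$ is feasible, and by \eqref{eq:prod} the form is at most $T\eta$ there. The entropy of a probability vector on $U$ lies in $[0,\log n]$. Hence $\phi^\top\F\phi\le2T\eta$. All terms of the form are nonnegative, so
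\begin{equation}\label{eq:energy}
\sum_{i<j}\omega_{ij}\delta_{ij}\le2\eta.
\end{equation}

\smallskip
\noindent\textbf{Step 2: conditioning.}
For $R\subseteq V$ with $|R|\le k$, and $i,j\in V$, put
\[
\zeta_i=z_i-\pE[z_i\mid\x_R],\qquad\Sigma_{ij}=\pE[\zeta_i\zeta_j],\qquad v(R)=\sum_i\pi_i\Sigma_{ii}.
\]
Then $0\le\Sigma_{ii}\le1$. Suppose $|R|<k$. Conditional expectation is the best mean-square predictor, so adding $j$ to $R$ replaces $\Sigma_{ii}$ by at most
$\pE(\zeta_i-\Sigma_{ij}\zeta_j)^2\le\Sigma_{ii}-\Sigma_{ij}^2$. Therefore
\[
\min_{j\in V}v(R\cup\{j\})\le v(R)-\sum_{i,j}\pi_i\pi_j\Sigma_{ij}^2.
\]
Since $v(R)\in[0,1]$, it cannot drop by more than $1/k$ in each of $k$ consecutive steps. Starting from the empty set, we thus find $R$ with $|R|<k$ and $\sum_{i,j}\pi_i\pi_j\Sigma_{ij}^2\le1/k$.

Any $2k$ of the variables $\zeta_i$ have a joint distribution, because $3k\le m$. Hence the principal submatrices of $\Sigma$ of order at most $2k$ are positive semidefinite. Also $\pE(\zeta_i-\zeta_j)^2\le\delta_{ij}$. By \eqref{eq:energy} and Lemma~\ref{lem:global}, $v(R)<1/16$.

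\smallskip
\noindent\textbf{Step 3: rounding.}
Draw $\xi$ from $\mu_R$ and let $\y=\y(R,\xi)$. Put $u_i=\Phi(\phi_iz_i\mid\x_R=\xi)$. Thus $u_i=\phi_iy_i/s_i$ on $V$, and $u_i=0$ elsewhere. The first two inequalities of Lemma~\ref{lem:Phi} give
\[
\E_\xi[y_iy_j]\le\pE[x_ix_j],\qquad\E_\xi(u_i-u_j)^2\le8\,\pE(\phi_iz_i-\phi_jz_j)^2.
\]
By \eqref{eq:prod}, it follows that $\E_\xi Z_\y(\uu)\le8\,\phi^\top\F\phi\le16T\eta$. Now apply the third inequality to the conditional law of $z_i$, and take norms in $L^2(\pi\otimes\mu_R)$. This gives
\[
1\le\bigl(\E_\xi[\uu^\top\D\uu]\bigr)^{1/2}+2\sqrt{v(R)},
\]
so $\E_\xi[\uu^\top\D\uu]\ge1/4$. Hence some $\xi$ has $\uu\ne\zero$ and $Z_\y(\uu)\le64T\eta\,\uu^\top\D\uu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Since $\cC_m$ is closed, we may add $\varepsilon\I$ to both $\Q$ and $\D$ and assume $d_i>0$. Take an $m$-local distribution. If $\pE[\x^\top\D\x]=0$, then $\pE[\x^\top\Q\x]=0$ too. Otherwise let $\eta=\pE[\x^\top\Q\x]/\pE[\x^\top\D\x]$. The vector of Proposition~\ref{prop:round} satisfies
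\[
0<\uu^\top\D\uu\le\uu^\top\Q\uu\le(\eta/\theta)\,\uu^\top\D\uu,
\]
so $\eta\ge\theta$. Lemma~\ref{lem:dual} gives $\Q-\theta\D\in\cC_m$.

(b) Let $\Q=\A-g_-\B$ and $\Lambda=\lambda_--g_-\ge0$. Then $\Q-\Lambda\B$ is copositive. By Property~\ref{pro:dom}, $\Q$ is row dominant and $\Q-\Lambda\D_B$ is copositive. By (a) and the same property,
\[
\Q-\frac{\theta\Lambda}\kappa\B=(\Q-\theta\Lambda\D_B)+\frac{\theta\Lambda}\kappa(\kappa\D_B-\B)\in\cC_m.
\]
This is the bound on $\ell_m$. Replacing $\A$ by $-\A$ gives the bound on $h_m$.
\end{proof}

\section{Near-optimality of the rate}\label{sec:sharp}

The next family shows that a fixed fraction of the gap cannot be guaranteed unless $m$ is at least a fixed power of $n$. It adapts the high-girth construction of Charikar, Makarychev and Makarychev \cite{CMM}.

\begin{proposition}[A family where $L_m$ closes a fraction $O(\gamma)$]\label{prop:sharp}
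For every sufficiently large $n$ there is $\A\in\mathbb S^n$ such that, with $\B=\I$,
\[
g_-=0,\qquad\lambda_-\ge\frac1{12},\qquad\ell_m\le60\,\frac{\log m}{\log n}\quad\text{for all }\log n\le m\le n.
\]
\end{proposition}

\begin{proof}
Let $r=\lfloor\frac12\log n\rfloor$. By \cite{ES}, there is a cubic graph $H$ of girth greater than $2r$ with $\nu=O(4^r)$ vertices, so $\nu\le n/2$ for large $n$. By \cite{MSS}, its edges have signs $\sigma_{ij}=\pm1$ for which all eigenvalues of the signed adjacency matrix are at most $2\sqrt2$. Use two variables $x_{i,+},x_{i,-}$ for each vertex and $n-2\nu$ additional variables $x_l$, and define
\[
\x^\top\A\x=\sum_{ij\in E(H)}\sum_{s=\pm}(x_{i,s}-x_{j,\sigma_{ij}s})^2+\sum_ix_{i,+}x_{i,-}+\sum_lx_l^2.
\]
Then $g_-=0$. With $f_i=x_{i,+}-x_{i,-}$, the first sum is at least
\[
\frac12\sum_{ij\in E(H)}(f_i-\sigma_{ij}f_j)^2\ge\frac{3-2\sqrt2}2\sum_if_i^2\ge\frac1{12}\sum_if_i^2.
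\]
Since $x_{i,+}^2+x_{i,-}^2=f_i^2+2x_{i,+}x_{i,-}$, we get $\lambda_-\ge1/12$.

Let $p=m^{-8/r}$. Two vertices at distance $d\le r$ are joined by a unique path of length at most $r$. Let $\Sigma_{ij}$ be $p^d$ times the product of the signs on that path, and let $\Sigma_{ij}=0$ for more distant pairs. We claim that $\Sigma_{SS}+\I/m$ is positive semidefinite whenever $|S|\le m$.

The set $S$ and the paths of length at most $r$ between its vertices form a graph with at most $m^2r$ vertices. Keep each of its edges independently with probability $p$. For $i,j\in S$, let $Y_{ij}$ be the sign of the short path from $i$ to $j$ if it exists and survives, and $0$ otherwise. Then $\E\mathbf Y=\Sigma_{SS}$. A path of length $r$ is determined by its ends, so the probability that some such path survives is at most $m^4r^2p^r\le m^{-2}$. If none survives, all components are trees of diameter less than $r$. In that case $\mathbf Y$ is block diagonal with blocks of the form $\mathbf s\mathbf s^\top$, and so it is positive semidefinite. In every case its eigenvalues are at least $-m$. The claim follows by taking expectations.

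The centered Gaussian laws with covariances $\Sigma_{SS}+\I/m$ are consistent under marginalization. Denote their coordinates by $\xi_i$, and set $x_{i,s}=(s\xi_i)_+$ and $x_l=0$. Then $x_{i,+}x_{i,-}=0$ and $\pE\|\x\|^2\ge\nu$. Each of the $3\nu/2$ edges contributes to $\pE[\x^\top\A\x]$ at most
\[
\E(\xi_i-\sigma_{ij}\xi_j)^2=2(1-p)+\frac2m\le\frac{18\log m}r.
\]
Rounding each coordinate to a sufficiently large and fine finite grid gives $m$-local distributions with arbitrarily close second moments. By Lemma~\ref{lem:dual}, $\ell_m\le27(\log m)/r$, which proves the bound for large $n$.
\end{proof}

\section{Combination with the generalized spectrum}\label{sec:gamma}

The interval $\Gamma$ between the extreme generalized eigenvalues is obtained by using the positive semidefinite cone $\mathbb S^n_+$ in place of $\cC_m$ in Definition~\ref{def:cone}. Let $\widehat L_m=[\hat\ell_m,\hat h_m]$ be the interval obtained from $\cC_m+\mathbb S^n_+$. This cone consists of copositive matrices, so
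\[
[\lambda_-,\lambda_+]\subseteq\widehat L_m\subseteq L_m\cap\Gamma.
\]
The guarantee for $\widehat L_m$ does not deteriorate as $\B$ approaches singularity.

\begin{theorem}[A rate independent of $\B$]\label{thm:psd}
Let $m,\theta$ be as in Theorem~\ref{thm:rate}. For all $\A,\B\in\mathbb S^n$ with $\B$ PD and SDD,
\[
\hat\ell_m\ge g_-+\frac\theta6(\lambda_--g_-),\qquad\hat h_m\le g_+-\frac\theta6(g_+-\lambda_+).
\]
\end{theorem}

\begin{proof}
By symmetry we treat only $\hat\ell_m$. Let $\Q=\A-g_-\B$ and $\Lambda=\lambda_--g_-$. Let $\X$ belong to the dual cone of $\cC_m+\mathbb S_+^n$. Then $\X$ is positive semidefinite and has nonnegative entries. We shall prove that
\begin{equation}\label{eq:goal}
\theta\Lambda\langle\B,\X\rangle\le6\eta\qquad\text{for every }\eta>\langle\Q,\X\rangle.
\end{equation}
This places $\Q-\frac{\theta\Lambda}6\B$ in the closure of $\cC_m+\mathbb S^n_+$. Since $\B$ is interior to that cone, the theorem follows.

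We first find a random vector $\uu\ge\zero$, taking finitely many values, such that
\begin{equation}\label{eq:u}
\E u_i^2\ge X_{ii}\quad(i\in[n]),\qquad\E[\uu^\top\Q\uu]\le2\eta/\theta.
\end{equation}
Let $\mathcal T\subseteq\R^n$ be the convex set of vectors dominated entrywise by $(\E u_i^2)_i$ for some finitely valued $\uu\ge\zero$ with $\E[\uu^\top\Q\uu]\le\eta/\theta$. It contains $\zero$ and is downward closed. Suppose that $(X_{ii})_i$ is not in its closure. By separation, there is a nonnegative diagonal $\D$ with $\langle\D,\X\rangle>\eta/\theta$ such that, for $\uu\ge\zero$, the inequality $\uu^\top\Q\uu\le\eta/\theta$ implies $\uu^\top\D\uu\le\eta/\theta$. By homogeneity, $\Q-\D$ is copositive. Theorem~\ref{thm:rate}(a) then gives $\theta\langle\D,\X\rangle\le\langle\Q,\X\rangle<\eta$, a contradiction. Hence $(X_{ii})_i$ is in the closure of $\mathcal T$, so $(X_{ii}/2)_i\in\mathcal T$. Scaling by $\sqrt2$ gives \eqref{eq:u}.

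Write $u_i=t_i\hat u_i$, where $t_i=(\E u_i^2)^{1/2}$ and $\hat u_i=1$ if $t_i=0$. Let $\xi$ be a centered Gaussian vector with covariance $\X$, independent of $\uu$, and put $y_i=\hat u_i(\xi_i)_+$. Set
\[
\alpha_{ij}=\E[\hat u_i\hat u_j]\in[0,1],\qquad
\beta_{ij}=\E[(\xi_i)_+(\xi_j)_+]\in[0,t_it_j/2],\qquad
\delta_{ij}=X_{ii}+X_{jj}-2X_{ij}.
\]
Then $\E y_i^2=X_{ii}/2$, $\E[y_iy_j]=\alpha_{ij}\beta_{ij}\le\frac12\E[u_iu_j]$, and
\[
\E(y_i-y_j)^2=\E\bigl((\xi_i)_+-(\xi_j)_+\bigr)^2+2(1-\alpha_{ij})\beta_{ij}.
\]
The first term on the right lies in $[\delta_{ij}/4,\delta_{ij}/2]$, by the symmetry of $\xi$ and the identity $|a-b|=|a_+-b_+|+|(-a)_+-(-b)_+|$. The second lies between $0$ and $(1-\alpha_{ij})t_it_j\le\frac12\E(u_i-u_j)^2$. By \eqref{eq:split},
\[
\E[\y^\top\Q\y]\le\tfrac12\langle\Q,\X\rangle+\tfrac12\E[\uu^\top\Q\uu]\le\frac{3\eta}{2\theta}.
\]
Now apply \eqref{eq:split} to $\B$. Since $r_i^+(\B)\le b_i^-$ and $2X_{ij}\le X_{ii}+X_{jj}$,
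\[
\langle\B,\X\rangle\le\sum_{i<j}(-b_{ij})_+\delta_{ij}+2\sum_ib_i^-X_{ii}\le4\,\E[\y^\top\B\y].
\]
Finally, $\Lambda\,\y^\top\B\y\le\y^\top\Q\y$ because $\y\ge\zero$. This proves \eqref{eq:goal}.
\end{proof}

\section{Computing the bounds}\label{sec:comp}

Although Definition~\ref{def:cone} allows arbitrary functions, a single finite linear program achieves the accuracy of Theorem~\ref{thm:rate} up to a constant factor. It also yields a vector that bounds $\lambda_-$ from above.

\begin{theorem}[Two-sided bounds]\label{thm:alg}
Let $m,\theta$ be as in Theorem~\ref{thm:rate}, and let $\A,\B\in\mathbb S^n$ be rational, with $\B$ PD and SDD. In time $n^{O(m)}$ times a polynomial in the input size, one can compute a number $\ell$ and a nonzero vector $\uu\ge\zero$ such that
\[
g_-\le\ell\le\lambda_-\le\rho(\uu),\qquad\rho(\uu)-g_-\le\frac{8\kappa}\theta(\ell-g_-).
\]
\end{theorem}

For fixed $\varepsilon\in(0,1]$ and large $n$, the choice $m=\lceil n^{\varepsilon/2}\rceil$ approximates the Gershgorin gap within a factor $O(\kappa\varepsilon^{-1}\log(2/\varepsilon))$, in time $\exp(n^\varepsilon)$ times a polynomial in the input size.

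\begin{proof}
Let $\Q=\A-g_-\B$ and $\D=\D_B=\diag(d_j)$. Choose integer powers of two $\beta_j$ with $\frac1{4n^2}\le\beta_j\sqrt{d_j}\le\frac1{2n^2}$, and put
\[
\Omega=\{l\beta_j:\ j\in[n],\ l=0,1,\dots,4n^2\}.
\]
Let $\eta$ be the minimum of $\pE[\x^\top\Q\x]/\pE[\x^\top\D\x]$ over $m$-local distributions with values in $\Omega$ and positive denominator. If we normalize the denominator instead of the total mass, this is a linear program with $n^{O(m)}$ variables and constraints. Set $\ell=g_-+\eta/(4\kappa)$.

To see that $\ell\le\lambda_-$, take $\x\ge\zero$ with $\rho(\x)=\lambda_-$ and $\x^\top\D\x=1$. By Property~\ref{pro:dom}, $\x^\top\Q\x\le\kappa(\lambda_--g_-)$. Number the coordinates so that $x_1\le\dots\le x_n$, and put $x_0=x_0'=0$. Define $x_i'$ successively as the largest element of $\Omega$ not exceeding $x'_{i-1}+x_i-x_{i-1}$. Then $0\le x_i'-x_{i-1}'\le x_i-x_{i-1}$. Hence $\x'\le\x$ and $|x_i'-x_j'|\le|x_i-x_j|$, so $\x'^\top\Q\x'\le\x^\top\Q\x$ by \eqref{eq:split}. Each of the first $j$ roundings concerns a number at most $x_j\le d_j^{-1/2}\le4n^2\beta_j$, and therefore loses at most $\beta_j$. Thus
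\[
\sum_jd_j(x_j-x_j')^2\le\sum_jd_jn^2\beta_j^2\le\tfrac14,
\]
and $\x'^\top\D\x'\ge1/4$. The point mass at $\x'$ shows that $\eta\le4\kappa(\lambda_--g_-)$, as required.

To find $\uu$, take a rational optimal solution and a rational $\theta'\in[\theta/2,\theta]$. There are $n^{O(m)}$ vectors $\y=\y(R,\xi)$, and they are rational. By Proposition~\ref{prop:round}, for one of them the form $Z_\y(\uu)-(\eta/\theta')\uu^\top\D\uu$ is not positive definite on $\R^{\supp\y}$. Symmetric Gaussian elimination finds a nonzero $\uu$ on which it is nonpositive. Taking absolute values of the entries does not increase the form. Then
\[
\rho(\uu)-g_-\le\frac{\uu^\top\Q\uu}{\uu^\top\D\uu}\le\frac{2\eta}\theta=\frac{8\kappa}\theta(\ell-g_-).\qedhere
\]
\end{proof}

We now show that a constant factor should not be expected in polynomial time. Let $\iota(G)$ be the largest density of an independent set in a graph $G$. Khot and Regev \cite{KR} proved that, under the Unique Games Conjecture, it is NP-hard to distinguish $\iota(G)\ge\frac12-\delta$ from $\iota(G)\le\delta$, for every fixed $\delta\in(0,\frac14)$. Their vertex weights are removed in the usual way, by duplicating vertices.

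\begin{theorem}[Hardness]\label{thm:hard}
Assume the Unique Games Conjecture. For every constant $\Lambda>50$, it is NP-hard to distinguish $\lambda_-\le50$ from $\lambda_-\ge\Lambda$, for rational $\A\in\mathbb S^n$ with $\B=\I$ and $g_-=0$.
\end{theorem}

The proof uses the tensor product $G\times H$, in which two pairs are adjacent when both of their coordinates are adjacent. The following splitting argument is that of Zhu \cite{Zhu}.

\begin{lemma}\label{lem:tensor}
For all graphs $G$ and $H$, we have $\iota(G\times H)\le\iota(G)+\iota(H)$.
\end{lemma}

\begin{proof}
Let $S$ be independent. Let $S_1$ consist of the pairs $(a,b)\in S$ such that no neighbor $a'$ of $a$ has $(a',b)\in S$. For fixed $b$, the section of $S_1$ is independent in $G$. For fixed $a$, the section of $S\setminus S_1$ is independent in $H$. Indeed, if it contained adjacent vertices $b,b'$, some $(a',b)\in S$ would be adjacent to $(a,b')$. Adding the two densities gives the bound.
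\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a large integer $s\ge8\Lambda$, and put $t=s^2$ and $\delta=1/(t2^{t+1})$. Given a graph $G$ on a vertex set $W$, index the variables by $W^t$, so that $n=|W|^t$. Let $\mathbf E_a$ be the operator that averages over coordinate $a$, and let $\mathbf L=\sum_{a=1}^t(\I-\mathbf E_a)$. Say that two tuples \emph{conflict} if they are adjacent in $G$ in at least $t-s$ coordinates. Let $\mathbf C$ be the $0$--$1$ matrix of conflicts, and set $\A=\mathbf L+ns\,\mathbf C$. The matrix $\mathbf L$ is a Laplacian whose edges join tuples differing in one coordinate. Such tuples do not conflict, so $g_-=0$.

\smallskip
\noindent\textbf{Case 1: $\iota(G)\ge\frac12-\delta$.}
Let $\nu(p)$ count the coordinates of $p\in W^t$ that lie in a fixed largest independent set, and put $x_p=(\nu(p)-(t+s)/2)_+$. Conflicting tuples satisfy $\nu(p)+\nu(q)\le t+s$, so $\x^\top\mathbf C\x=0$. Changing one coordinate changes $x_p$ by at most $1$, so $\x^\top\mathbf L\x\le nt/4$. A standard Gaussian exceeds $2$ with probability greater than $1/50$. By the central limit theorem, for large $s$, at least $n/50$ tuples have $\nu(p)\ge t/2+s$. Hence $\|\x\|^2\ge nt/200$, and $\lambda_-\le50$.

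\smallskip
\noindent\textbf{Case 2: $\iota(G)\le\delta$.}
Suppose that a unit vector $\x\ge\zero$ has $\x^\top\A\x<s/8$. Then $x_px_q<1/(16n)$ for conflicting tuples. The vector with entries $y_p=(x_p-\frac1{4\sqrt n})_+$ therefore has no conflict in its support. It satisfies $\|\y\|\ge3/4$ and $\y^\top\mathbf L\y<s/8$.

Let $S\subseteq[t]$ with $|S|=s$. After fixing the coordinates in $S$, the support of $\y$ becomes an independent set in a tensor power of $G$. By Lemma~\ref{lem:tensor}, its density is at most $t\delta$. The Cauchy--Schwarz inequality gives
\[
\Bigl\|\prod_{a\notin S}\mathbf E_a\,\y\Bigr\|^2\le t\delta\|\y\|^2.
\]
The $\mathbf E_a$ are commuting orthogonal projections. Hence $\y$ is the orthogonal sum, over $R\subseteq[t]$, of the vectors $\y^R=\prod_{a\in R}(\I-\mathbf E_a)\prod_{a\notin R}\mathbf E_a\,\y$, and $\mathbf L\y^R=|R|\,\y^R$. The left-hand side above equals $\sum_{R\subseteq S}\|\y^R\|^2$. Summing over $S$ gives $\sum_{|R|\le s}\|\y^R\|^2\le2^tt\delta\|\y\|^2=\frac12\|\y\|^2$. Thus $\y^\top\mathbf L\y\ge\frac s2\cdot\frac9{16}>\frac s8$, a contradiction. So $\lambda_-\ge s/8\ge\Lambda$.
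\end{proof}

\section{Discussion}

Take $\B=\I$, and let $\theta^*(m,n)$ be the infimum of $(\ell_m-g_-)/(\lambda_--g_-)$ over all $\A\in\mathbb S^n$ with a positive Gershgorin gap. For large $n$ and $C_0\log^4n\le m=n^\gamma\le n$, Theorem~\ref{thm:rate} and Proposition~\ref{prop:sharp} give
\[
\frac{c_0\,\gamma}{\log(2/\gamma)}\le\theta^*(m,n)\le720\,\gamma.
\]
We do not know whether the logarithm can be removed. It enters in Step~1 of Lemma~\ref{lem:global}, through the time needed for hypercontractivity to take effect. Proposition~\ref{prop:sharp} concerns $L_m$ only, so $\widehat L_m$ may converge faster. Our constants are large, and the rates are of asymptotic interest.

The sets constructed here are intervals, so they do not detect gaps between consecutive complementarity eigenvalues. Their left endpoints converge to $\min\Pi$. Their right endpoints converge to $\lambda_+$, which can exceed $\max\Pi$, but which is the best upper bound valid for all pairs of principal submatrices at once.

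\section{Conclusions}

For the symmetric EiCP with $\B$ positive definite and strictly diagonally dominant, the one-row and two-row bounds extend to a hierarchy whose lower bound is exact at level $n$. For fixed $\gamma>0$ and large $n$, level $n^\gamma$ closes a fraction of the Gershgorin gap that depends neither on $\A$ nor on $n$. With a semidefinite term, this fraction does not depend on $\B$ either. For bounded dominance ratio, a constant-factor approximation of the gap can be computed in subexponential time, although it is NP-hard under the Unique Games Conjecture. The worst-case rate for $m$ below $\log^4n$, and the exact rate of $\widehat L_m$, remain to be determined.

\begin{thebibliography}{99}

\bibitem{ABS} S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 62:Art.~42, 2015.

\bibitem{BRS} B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{Proc. FOCS}, 2011. arXiv:1104.4680.

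\bibitem{BCPT} E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric $H$-matrices. \emph{Linear Algebra Appl.}, 405:239--248, 2005.

\bibitem{BdK} I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. \emph{J. Global Optim.}, 24:163--185, 2002.

\bibitem{CMM} M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali--Adams relaxations. In \emph{Proc. STOC}, 2009.

\bibitem{DSC} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 6:695--750, 1996.

\bibitem{ES} P. Erd\H os and H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257, 1963.

\bibitem{HLS} J. He, Y. Liu, and X. Shen. Localization sets for Pareto eigenvalues with applications. \emph{Appl. Math. Lett.}, 2023.

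\bibitem{HST} S. B. Hopkins, T. Schramm, and L. Trevisan. Subexponential LPs approximate Max-Cut. In \emph{Proc. FOCS}, 2020. arXiv:1911.10304.

\bibitem{KR} S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{J. Comput. System Sci.}, 74:335--349, 2008.

\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182:307--325, 2015.

\bibitem{MK} K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.}, 39:117--129, 1987.

\bibitem{OS} R. O'Donnell and T. Schramm. Sherali--Adams strikes back. In \emph{Proc. CCC}, 2019.

\bibitem{UG} OpenAI. The Unique Games Theorem. Preprint, September 2026. \texttt{github.com/openai/math}.

\bibitem{QJH} M. Queiroz, J. J\'udice, and C. Humes, Jr. The symmetric eigenvalue complementarity problem. \emph{Math. Comp.}, 73:1849--1863, 2004.

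\bibitem{RST} P. Raghavendra, D. Steurer, and P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. In \emph{Proc. STOC}, 2010.

\bibitem{Rothaus} O. S. Rothaus. Logarithmic Sobolev inequalities and the spectrum of Schr\"odinger operators. \emph{J. Funct. Anal.}, 42:110--120, 1981.

\bibitem{SDS} A. Sasaki, S. Demassey, and V. Sessa. Localization of complementarity eigenvalues. arXiv:2601.15789, 2026.

\bibitem{SRS} A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In \emph{Proc. SODA}, 2018. arXiv:1708.01632.

\bibitem{Seeger} A. Seeger. Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions. \emph{Linear Algebra Appl.}, 292:1--14, 1999.

\bibitem{SA} H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 3:411--430, 1990.

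\bibitem{Zhu} X. Zhu. The fractional version of Hedetniemi's conjecture is true. \emph{European J. Combin.}, 32:1168--1175, 2011.

\end{thebibliography}

\end{document}
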